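# On the dominated convergence of local averaging regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the largest $L_2$ error that a regression estimate makes, over all sample sizes, has finite expectation. For the sample mean a finite second moment suffices. For local averaging estimates satisfying two conditions of Stone type we give a necessary and sufficient criterion, and we derive exact moment conditions from it. Consider the Nadaraya–Watson estimate with bandwidths $h_n\downarrow0$, $nh_n^d\to\infty$ and $h_n/h_{2n}$ bounded, and fix a square integrable law for the response $Y$. With a boxed kernel, the expected supremum is finite for all joint distributions if and only if $\mathbf E\{Y^2\log^+(1/h_{\lceil Y^2\rceil})\}<\infty$. With the Gaussian kernel the condition is $\mathbf E\{Y^2\log^+|Y|\}<\infty$. The same conditions characterize consistency in mean under optional stopping. For nested partitions we obtain a criterion for each individual distribution. For $k_n$-nearest neighbor estimates without distance ties and with $k_n$ of constant order on dyadic blocks, a finite second moment always suffices if and only if $\sum 1/(nk_n)<\infty$. As a by-product, the unmodified Gaussian kernel estimate is strongly universally consistent for the above bandwidths.

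**Keywords** Regression estimation · Local averaging estimates · Maximal inequality · Optional stopping · Strong universal consistency

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be an i.i.d. sequence in $\mathbb R^d\times\mathbb R$ with $\sigma^2:=\mathbf EY^2<\infty$. Write $\mu$ for the law of $X$, $m(x)=\mathbf E\{Y|X=x\}$ for the regression function, and $\|f\|_\mu=(\int f^2d\mu)^{1/2}$. We study local averaging estimates

$$m_n(x)=\sum_{i=1}^nW_{n,i}(x)Y_i,\qquad W_{n,i}(x)\ge0,\qquad\sum_{i=1}^nW_{n,i}(x)\le1,\tag{1}$$

whose weights are measurable functions of $x,X_1,\dots,X_n$. The estimate is **weakly consistent** if its $L_2$ error $\|m_n-m\|_\mu^2$ tends to zero in expectation, and **strongly consistent** if the error tends to zero almost surely. Consistency is **universal** if it holds whenever $\mathbf EY^2<\infty$.

There are three standard examples. The *partitioning estimate* averages the responses in the cell $A_n(x)$ of a partition $\mathcal P_n$ that contains $x$. The *$k_n$-nearest neighbor estimate* averages the responses at the $k_n$ design points closest to $x$. The *Nadaraya–Watson kernel estimate* has the weights

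$$W_{n,i}(x)=\frac{K((x-X_i)/h_n)}{\sum_{j=1}^nK((x-X_j)/h_n)}.\tag{2}$$

Throughout, $0/0=0$. The kernel is *boxed* if $c_1I_{\{\|x\|\le r_1\}}\le K(x)\le c_2I_{\{\|x\|\le r_2\}}$ for some positive constants, and *Gaussian* if $K(x)=e^{-\|x\|^2}$.

The theory of weak universal consistency begins with Stone (1977). Kernel estimates were treated by Devroye and Wagner (1980) and Spiegelman and Sacks (1980), and Györfi et al. (2026) is a recent study of Stone's conditions. Strong consistency of kernel estimates for bounded $Y$ is due to Devroye and Krzyżak (1989). For unbounded $Y$, see Györfi (1991) on modified partitioning estimates, Devroye et al. (1994) on nearest neighbors, and Walk (2002, 2005) on window kernels and on smooth kernels with a modified denominator. The work closest to ours is Hansmann et al. (2019). They transferred Etemadi's (1981) proof of the strong law of large numbers to nested partitions with bounded refinement, and to boxed kernels with bandwidths satisfying

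$$h_n\to0,\qquad nh_n^d\to\infty,\qquad\beta:=\sup_n\frac{\max\{h_n,\dots,h_{2n}\}}{\min\{h_n,\dots,h_{2n}\}}<\infty.\tag{3}$$

They left the Gaussian kernel in (2) as an open question.

The strong law of large numbers has a dominated companion. The supremum of the absolute values of the sample means is integrable exactly when $\mathbf E\{|Y|\log^+|Y|\}<\infty$ (Marcinkiewicz and Zygmund 1937; Burkholder 1962). The same condition governs optional stopping (McCabe and Shepp 1970; Davis 1971). For squared error no logarithm is needed, by Doob's inequality. Accordingly, call a regression estimate **dominated** if

$$\mathbf E\Big\{\sup_n\|m_n-m\|_\mu^2\Big\}<\infty .$$

If an estimate is strongly consistent and dominated, its risk tends to zero even when the sample size tends to infinity in a way that depends on the data. Neither weak nor strong consistency guarantees this. We know of no earlier study of domination for local averaging estimates, and this paper determines when it holds.

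Theorem 1 shows that, under two conditions on the weights, domination depends only on the squared norms of the individual weight functions. The first condition is a quantitative form of the condition (A1) of Hansmann et al. (2019). Theorems 2 and 4 then give the following exact conditions on the law of $Y$ for domination under all joint distributions.

| Estimate | Necessary and sufficient condition |
|---|---|
| boxed kernel, (3), $h_n$ decreasing | $\mathbf E\{Y^2\log^+(1/h_{\lceil Y^2\rceil})\}<\infty$ |
| Gaussian kernel, (3) | $\mathbf E\{Y^2\log^+\lvert Y\rvert\}<\infty$ |
| nearest neighbors, no ties, $k_n$ of constant order on dyadic blocks | $\mathbf E\{Y^2\sum_{n\le Y^2}1/(nk_n)\}<\infty$ |

So none of these kernel estimates is dominated for all square integrable $Y$, although the usual nearest neighbor estimates are. For arbitrary nested partitions, Theorem 3 decides domination for each individual distribution. The maximal inequality behind these results also answers the question about the Gaussian kernel, for bandwidths satisfying (3).

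From Etemadi (1981) and Hansmann et al. (2019) we take the truncation, the majorization on dyadic blocks and the covering by cubes. The cone argument goes back to Stone (1977). That the largest summand decides the integrability of a supremum is a classical principle for independent summands (Hoffmann-Jørgensen 1974). Our summands are dependent. We handle this by sample splitting and by a variance bound for ratios of true to empirical masses, which are ratios of the kind studied by Wellner (1978).

We use the following notation. $B(x,r)$ is the closed Euclidean ball, $I_A$ is an indicator function, $\mathbf V$ denotes variance, and $\log^+t=\max\{\log t,0\}$. The letters $N$ and $\lambda$ always run through $1,2,4,8,\dots$, and *block $N$* is the set $\{N,\dots,2N-1\}$. We put $g(u)=u/(1+u)^2$. Stopping times refer to the filtration generated by the data.

Section 2 states the results and Sect. 3 contains the proofs.

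## 2 Main results

Set

$$M=\sup_n\|m_n\|_\mu,\qquad V_i=\sup_{n\ge i}\|W_{n,i}\|_\mu^2,\qquad\Psi(x,t)=\sum_{1\le i<t}\mathbf E\{V_i\,|\,X_i=x\}.$$

Since $\|m\|_\mu\le\sigma$, the estimate is dominated if and only if $\mathbf EM^2<\infty$. We exclude the trivial case $\sigma=0$.

**Theorem 1** *Fix $\mu$, and let the weights in (1) satisfy the following two conditions for some $c>0$.*

*(B1) For every $N$ and every i.i.d. sequence $(X,Z),(X_1,Z_1),\dots$ with bounded $Z\ge0$,*

$$\mathbf E\Big\{\Big(\max_{N\le n<2N}\int\sum_{i=1}^nW_{n,i}(x)Z_i\,\mu(dx)-c\,\mathbf EZ\Big)_+^2\Big\}\le\frac{c\,\mathbf EZ^2}{N}.$$

*(B2) For all $i\ne j$, $\ \mathbf E\{V_i\,|\,X_i,X_j\}\le c/i$ a.s.*

*Then there is a constant $C$, depending only on $c$, such that for every square integrable $Y$*

$$\mathbf P\{M>t\}\le C\sigma^2/t^2\qquad(t>0)\tag{4}$$

*and, with $\Theta=\mathbf E\{Y^2\Psi(X,Y^2/\sigma^2)\}$,*

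$$\sqrt\Theta-C\sigma\le\sqrt{\mathbf EM^2}\le\sqrt\Theta+C\sigma.\tag{5}$$

*In particular, the estimate is dominated if and only if $\mathbf E\{Y^2\Psi(X,Y^2)\}<\infty$.*

**Theorem 2** *Consider the estimate (2) with bandwidths satisfying (3) and a kernel that is boxed or Gaussian. Put $\ell(t)=1$ for $t<1$, and for $t\ge1$*

$$\ell(t)=1+\log\frac{\max_{n\le t}h_n}{\min_{n\le t}h_n}\quad(K\text{ boxed}),\qquad\ell(t)=1+\log t\quad(K\text{ Gaussian}).$$

*(a) For all $(X,Y)$ with $\sigma<\infty$, inequality (4) holds and*

$$\mathbf EM^2\le C\,\mathbf E\{Y^2\ell(Y^2/\sigma^2)\},$$

*where $C$ depends only on $d$, $K$ and $\beta$. The estimate is strongly universally consistent.*

*(b) For every law $F$ on $\mathbb R$ with finite second moment, the following are equivalent.*

- *(i) $\int y^2\ell(y^2)\,F(dy)<\infty$.*
- *(ii) The estimate is dominated for every $(X,Y)$ with $Y\sim F$.*
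- *(iii) $\mathbf E\|m_{\tau_j}-m\|_\mu^2\to0$ for every $(X,Y)$ with $Y\sim F$ and every sequence of bounded stopping times $\tau_j\ge j$.*

*Remark 1* For a boxed kernel and $h_n=n^{-\gamma}$, condition (i) reads $\mathbf E\{Y^2\log^+|Y|\}<\infty$. For $h_n=1/\log(n+1)$ it reads $\mathbf E\{Y^2\log^+\log^+|Y|\}<\infty$. Since $\ell(t)\to\infty$ in every case, there is always a square integrable law for which (i)–(iii) fail.

**Theorem 3** *Let $\mathcal P_1,\mathcal P_2,\dots$ be finite or countable Borel partitions of $\mathbb R^d$, each refining its predecessor. For every $(X,Y)$ with $\sigma<\infty$, the partitioning estimate satisfies (4). It is dominated if and only if*

$$\sum_N\mathbf E\Big\{Y^2I_{\{Y^2\ge N\}}\max_{N\le n<2N}g\big(n\mu(A_n(X))\big)\Big\}<\infty.\tag{6}$$

*Remark 2* The function $g(u)$ is comparable to $\min\{u,1/u\}$. So (6) counts the blocks in which the cell of $X$ is expected to hold about one observation.

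For example, let $X$ have distribution function $x^a$ on $[0,1]$ with $a>0$, and use dyadic intervals of length $h_n=2^{-\lfloor\gamma\log_2n\rfloor}$ with $0<\gamma<1$. Up to constant factors, $n\mu(A_n(x))$ equals $n^{1-a\gamma}$ while $h_n>x$, and $n^{1-\gamma}x^{a-1}$ afterwards. If $a\gamma\ne1$, the maxima in (6) have a sum that is bounded in $x$, and $\mathbf EY^2<\infty$ suffices. At the single exponent $a=1/\gamma$, domination is equivalent to $\mathbf E\{Y^2\log^+\min(|Y|,1/X)\}<\infty$.

**Theorem 4** *Let $1\le k_n\le n$ and $\sup_n\max\{k_n,\dots,k_{2n}\}/\min\{k_n,\dots,k_{2n}\}<\infty$. Let $\mu$ be such that $\|X-x\|$ has a continuous distribution function for every $x$, and let $F$ have a finite second moment. The $k_n$-nearest neighbor estimate is dominated for every $(X,Y)$ with marginals $\mu$ and $F$ if and only if*

$$\int y^2\sum_{n\le y^2}\frac1{nk_n}\,F(dy)<\infty.$$

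*In particular, it is dominated for every square integrable $Y$ if and only if $\sum_n1/(nk_n)<\infty$.*

## 3 Proofs

Below, $C$ denotes constants that may change from line to line. They never depend on the distribution of $(X,Y)$ or on the sample size.

### 3.1 Proof of Theorem 1

For $s\ge\sigma$ put $Y_i'=Y_iI_{\{Y_i^2\le is^2\}}$ and $Y_i''=Y_i-Y_i'$. Let $m_n'$ and $m_n''$ be the estimates computed from these responses, and let $M'=\sup_n\|m_n'\|_\mu$ and $M''=\sup_n\|m_n''\|_\mu$. Note that

$$\sum_i\mathbf P\{Y_i''\ne0\}\le\sigma^2/s^2.\tag{7}$$

For $n$ in block $N$, the Cauchy–Schwarz inequality and (1) give $m_n'(x)^2\le\sum_iW_{n,i}(x)Z_i$, where $Z_i=Y_i^2I_{\{Y_i^2\le2Ns^2\}}$. By (B1), $M'^2\le c\sigma^2+\sup_NR_N$ with random variables $R_N\ge0$ satisfying

$$\sum_N\mathbf ER_N^2\le c\,\mathbf E\Big\{Y^4\sum_{N\ge Y^2/(2s^2)}\frac1N\Big\}\le4cs^2\sigma^2.\tag{8}$$

From (7), (8) and Markov's inequality we get

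$$\mathbf P\{M^2>(c+1)s^2\}\le(4c+1)\sigma^2/s^2.$$

This is trivially true for $s<\sigma$ as well, so (4) is proven.

Now take $s=\sigma$. Then (8) yields $\mathbf EM'^2\le(c+2\sqrt c)\sigma^2$. Put

$$a_i=\sqrt{V_i}\,|Y_i''|,\qquad S=\sum_ia_i,\qquad A=\Big(\sum_ia_i^2\Big)^{1/2},\qquad Q=\sum_{i\ne j}a_ia_j.$$

By (7), almost surely only finitely many $a_i$ are nonzero. Given $X_i$, the response $Y_i$ is independent of the other design points. Hence $\mathbf EA^2=\Theta$. In the same way, (B2) and the conditional Cauchy–Schwarz inequality give

$$\mathbf EQ\le c\Big(\sum_i\frac{\mathbf E|Y_i''|}{\sqrt i}\Big)^2=c\Big(\mathbf E\Big\{|Y|\sum_{i<Y^2/\sigma^2}i^{-1/2}\Big\}\Big)^2\le4c\sigma^2.$$

Let $a_*=\max_ia_i$. The triangle inequality shows that $a_*-(S-a_*)\le M''\le S$. Moreover,

$$(S-a_*)^2\le\sum_ia_i(S-a_i)=Q\qquad\text{and}\qquad A\le S\le A+\sqrt Q.$$

Therefore $|M''-A|\le2\sqrt Q$, and

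$$|M-A|\le M'+2\sqrt Q.$$

Minkowski's inequality now gives (5).

Finally, (B2) implies $\Psi(x,bt)-\Psi(x,t)\le c(1+\log b)$ for $b\ge1$. So the finiteness of $\Theta$ does not depend on the normalization by $\sigma^2$. □

### 3.2 Proof of Theorem 2

We first prove two lemmas that serve to verify (B1) and (B2). They are used again for Theorems 3 and 4.

Let $\mathcal C(x)$ be one of two families: all closed balls centered at $x$, or the cells containing $x$ in finitely many given nested partitions. In both cases there is a constant $\gamma_d$ such that, for all $z\in\mathbb R^d$ and $a>0$,

$$\mu\{x:\ z\in B\text{ and }\mu(B)\le a\text{ for some }B\in\mathcal C(x)\}\le\gamma_da.\tag{9}$$

For balls this is Lemma 6.2 in Györfi et al. (2002). For cells, the set on the left lies in the largest cell that contains $z$ and has mass at most $a$.

**Lemma 1** *Let $J$ be a set of $q\ge1$ indices and put $\nu_J(B)=\#\{j\in J:X_j\in B\}$. There is a measurable function $D_J(x)\ge1$ of $x$ and $(X_j)_{j\in J}$ such that*

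$$1+q\mu(B)\le D_J(x)\,(1+\nu_J(B))\qquad(B\in\mathcal C(x)),\tag{10}$$

*and such that, for all $x$ and all $f\ge0$ in $L_2(\mu)$,*

$$\mathbf ED_J(x)^4\le C,\qquad\mathbf V\Big\{\int fD_J^2\,d\mu\Big\}\le\frac Cq\int f^2d\mu.\tag{11}$$

*Proof* For $\lambda\le q$, let $G_\lambda$ be the set of all $x$ for which some $B\in\mathcal C(x)$ satisfies $\lambda\le q\mu(B)<2\lambda$. For $x\in G_\lambda$, let $B_\lambda(x)$ be the smallest such $B$. Define

$$T_\lambda(x)=I_{G_\lambda}(x)\exp\big(\lambda/8-\nu_J(B_\lambda(x))\big),\qquad D_J(x)^2=576+9\sum_{\lambda\le q}\lambda^2T_\lambda(x).$$

If $q\mu(B)<1$, then (10) is clear. Otherwise choose $\lambda$ with $\lambda\le q\mu(B)<2\lambda$, so that $B\supseteq B_\lambda(x)$. If $\nu_J(B_\lambda(x))\ge\lambda/8$, the ratio $(1+q\mu(B))/(1+\nu_J(B))$ is at most $24$. If not, the ratio is at most $3\lambda$, and $T_\lambda(x)\ge1$. This proves (10).

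For $x\in G_\lambda$ put $\alpha_x=\exp(-I_{B_\lambda(x)}(X))$. Then

$$\mathbf E\alpha_x\le1-\mu(B_\lambda(x))/2\le e^{-\lambda/(2q)},$$

and hence $\mathbf ET_\lambda(x)^2\le e^{\lambda/4}(\mathbf E\alpha_x)^q\le e^{-\lambda/4}$. Minkowski's inequality gives the first bound in (11).

For $x,x'\in G_\lambda$ let $u=\mathbf E\{\alpha_x\alpha_{x'}\}$ and $v=\mathbf E\alpha_x\,\mathbf E\alpha_{x'}$. Then

$$u-v\le\mathbf E\{(1-\alpha_x)(1-\alpha_{x'})\}\le\mu(B_\lambda(x)\cap B_\lambda(x')),\qquad u^{q-1}\le2e^{-\lambda/2}.$$

Since $u^q-v^q\le q(u-v)_+u^{q-1}$, it follows that

$$\operatorname{Cov}(T_\lambda(x),T_\lambda(x'))=e^{\lambda/4}(u^q-v^q)\le2qe^{-\lambda/4}\mu(B_\lambda(x)\cap B_\lambda(x')).$$

We integrate this bound and use the Cauchy–Schwarz inequality, (9) and $\mu(B_\lambda(x))<2\lambda/q$:

$$\begin{aligned}\mathbf V\Big\{\int fT_\lambda\,d\mu\Big\}&\le2qe^{-\lambda/4}\int\Big(\int_{G_\lambda}f(x)I_{B_\lambda(x)}(z)\,\mu(dx)\Big)^2\mu(dz)\\&\le\frac{8\gamma_d\lambda^2e^{-\lambda/4}}q\int f^2d\mu.\end{aligned}$$

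Summing the standard deviations with the coefficients $9\lambda^2$ gives the second bound in (11). □

**Lemma 2** *Suppose that for each $N\ge4$ there is a family $\mathcal C$ for which one of the conditions (M1), (M2) holds. The condition is required almost surely, for every $J\subseteq\{1,\dots,N\}$ with $|J|=N/2$, every $n$ in block $N$ and every $i\in\{1,\dots,n\}\setminus J$.*

*(M1) $W_{n,i}(x)\le D_J(x)^2\kappa_N(x,X_i)$ for $\mu$-almost all $x$, where $\kappa_N\ge0$ is nonrandom and $\sup_z\int\kappa_N(x,z)\,\mu(dx)\le C/N$.*

*(M2) $\int W_{n,i}\,d\mu\le C\,D_J(X_i)^2/N$.*

*Then (B1) and (B2) hold. Moreover, with the convention $W_{n,i}=0$ for $i>n$,*

$$\mathbf E\Big\{\max_{N\le n<2N}\int W_{n,i}\,d\mu\,\Big|\,X_i,X_j\Big\}\le\frac CN\qquad(i\ne j).\tag{12}$$

*If $\Gamma_N(z)\le C$ are such that $\mathbf E\{\max_{N\le n<2N}\|W_{n,i}\|_\mu^2\,|\,X_i=z\}\le\Gamma_N(z)/N$ for all $i$ and all $N\ge4$, then*

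$$\Psi(z,t)\le C+2\sum_{4\le N\le t}\Gamma_N(z).\tag{13}$$

*Proof* For $N\le2$, both (12) and the inequality in (B1) follow from (1). So let $N\ge4$.

To prove (12), choose $J$ so that it contains neither $i$ nor $j$, and apply (11). Since $W_{n,i}^2\le W_{n,i}$, summing (12) over $N>i/2$ gives (B2). Each block $N$ contributes to fewer than $\min\{2N,t\}$ terms of $\Psi(z,t)$, and this gives (13).

To prove (B1), we treat the odd and the even indices $i<2N$ separately. Let $I$ be one of these two classes, and let $J$ consist of the indices $j\le N$ of the other parity. It suffices to bound $\max_n\int\sum_{i\in I}W_{n,i}Z_i\,d\mu$ by $C\,\mathbf EZ+|\Delta|$ with $\mathbf E\Delta^2\le C\,\mathbf EZ^2/N$.

Under (M1) put

$$f(x)=\min\Big\{\sum_{i\in I}\kappa_N(x,X_i)Z_i,\ \Big(\sum_{i\in I}\kappa_N(x,X_i)Z_i^2\Big)^{1/2}\Big\}.$$

By (1) we have $(\sum_{i\in I}W_{n,i}Z_i)^2\le\sum_{i\in I}W_{n,i}Z_i^2$. Since $D_J\ge1$, it follows that $\sum_{i\in I}W_{n,i}Z_i\le fD_J^2$ throughout the block. The two expressions in the minimum give, respectively,

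$$\int f\,d\mu\le\frac CN\sum_{i\in I}Z_i\qquad\text{and}\qquad\mathbf E\int f^2d\mu\le C\,\mathbf EZ^2.$$

Therefore

$$\int fD_J^2\,d\mu\le C\,\mathbf EZ+\frac CN\sum_{i\in I}(Z_i-\mathbf EZ)+\int f\,(D_J^2-\mathbf ED_J^2)\,d\mu.$$

The function $f$ is independent of $D_J$. So (11), applied conditionally on $f$, bounds the second moment of the last term by $C\,\mathbf EZ^2/N$. The same bound holds for the middle term.

Under (M2) we have to bound $N^{-1}\sum_{i\in I}Z_iD_J(X_i)^2$. Given $(X_j)_{j\in J}$, the summands are i.i.d., and by (11) the conditional variance has expectation at most $C\,\mathbf EZ^2/N$. The conditional mean is at most $\int fD_J^2\,d\mu$, where now $f(x)=\mathbf E\{Z|X=x\}$. By (11), this integral has expectation at most $C\,\mathbf EZ$ and variance at most $C\,\mathbf EZ^2/N$. □

In the next two lemmas $\mathcal C$ is the family of balls, $N\ge4$, $q=N/2$, and $n,i,J$ are as in Lemma 2.

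**Lemma 3** *For a boxed kernel and bandwidths satisfying (3), condition (M1) holds and $\Psi(z,t)\le C\ell(t)$.*

*Proof* Let $s_N$ be the largest number of the form $2^j$, $j\in\mathbb Z$, with $\sqrt d\,s_N\le r_1h_N/\beta$. Put $\rho=2\sqrt d\,\beta^2r_2/r_1$. In block $N$ we then have $r_1h_n\ge\sqrt d\,s_N$ and $r_2h_n\le\rho s_N$.

Let $\mathcal Q(s,z)$ be the set of cubes of the grid of side length $s$ that meet $B(z,\rho s)$. It has at most $C$ elements. A cube of side length $s_N$ that contains $x$ lies in $B(x,\sqrt d\,s_N)$. Hence, by (10),

$$W_{n,i}(x)\le\frac{c_2}{c_1}\,\frac{I_{\{\|x-X_i\|\le\rho s_N\}}}{1+\nu_J(B(x,\sqrt d\,s_N))}\le\frac{c_2}{c_1}D_J(x)\sum_{Q\in\mathcal Q(s_N,X_i)}\frac{I_Q(x)}{1+q\mu(Q)}.$$

This proves (M1). Squaring and integrating shows that (13) applies with

$$\Gamma_N(z)=C\sum_{Q\in\mathcal Q(s_N,z)}g(N\mu(Q)).$$

Now $\sum_Ng(Nu)\le4$ for every $u\ge0$. So all blocks that share one value of $s_N$ contribute at most $C$ to (13) in total. For $N\le t$, the side length $s_N$ takes at most $C\ell(t)$ values. □

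**Lemma 4** *For the Gaussian kernel and bandwidths satisfying (3), condition (M1) holds and $\Psi(z,t)\le C\ell(t)$.*

*Proof* The bound on $\Psi$ follows from (B2), so only (M1) has to be shown. Let $h$ be the largest bandwidth in block $N$, and write $z=X_i$.

Suppose first that $\nu_J(B(x,h))\ge1$. The denominator in (2) is then at least $e^{-\beta^2}(1+\nu_J(B(x,h)))/2$. By (10),

$$W_{n,i}(x)\le C\,D_J(x)\,\kappa^{(0)}(x,z),\qquad\kappa^{(0)}(x,z)=\frac{e^{-\|x-z\|^2/h^2}}{1+q\mu(B(x,h))}.$$

Summation over a grid of cubes of diameter $h$ gives $\int\kappa^{(0)}(x,z)\,\mu(dx)\le C/q$.

Suppose next that $\nu_J(B(x,h))=0$. For every $\lambda$ define

$$H_\lambda=\{x:q\mu(B(x,h))<\lambda\},\qquad\rho_\lambda(x)=\inf\{r\ge0:q\mu(B(x,r))\ge\lambda\}\in[0,\infty],$$

$$\kappa^{(\lambda)}(x,z)=I_{H_\lambda}(x)\exp\big(-(\|x-z\|-\rho_\lambda(x))_+^2/h^2\big).$$

Choose $\lambda$ with $D_J(x)\le\lambda<2D_J(x)$. By (10), $x\in H_\lambda$. Also by (10), if $\rho_\lambda(x)$ is finite, then $B(x,\rho_\lambda(x))$ contains some $X_j$ with $j\in J$. Keeping only this term in the denominator of (2) when $\rho_\lambda(x)<\|x-z\|$, and using $W_{n,i}\le1$ otherwise, we get

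$$W_{n,i}(x)\le\kappa^{(\lambda)}(x,z)\le4D_J(x)^2\,\lambda^{-2}\kappa^{(\lambda)}(x,z).$$

So (M1) holds with $\kappa_N=C\kappa^{(0)}+4\sum_\lambda\lambda^{-2}\kappa^{(\lambda)}$, provided that

$$\int\kappa^{(\lambda)}(x,z)\,\mu(dx)\le C\lambda/q.\tag{14}$$

For $u=1,2,\dots$ let $E_u=\{x\in H_\lambda:\|x-z\|-\rho_\lambda(x)<uh\}$. Since $\kappa^{(\lambda)}(\cdot,z)\le\sum_ue^{-(u-1)^2}I_{E_u}$, inequality (14) will follow from $\mu(E_u)\le Cu^d\lambda/q$.

The ball $B(z,2uh)$ is covered by $Cu^d$ cubes of diameter $h$, and each cube that meets $H_\lambda$ has mass less than $\lambda/q$. Cover the rest of the space by $C$ cones with apex $z$, in each of which the unit direction vectors differ by at most $1/2$ in norm. For $x,x'$ in one cone with $\|x'-z\|\le\|x-z\|$, the triangle inequality gives

$$\|x-x'\|\le\|x-z\|-\|x'-z\|/2.$$

Let $x\in E_u$ lie in the cone and outside $B(z,2uh)$. Then all $x'$ in the cone with $2uh<\|x'-z\|\le\|x-z\|$ lie in $B(x,\|x-z\|-uh)$. This ball has radius less than $\rho_\lambda(x)$, and hence mass less than $\lambda/q$. These sets of points $x'$ increase with $\|x-z\|$, and they cover the part of $E_u\setminus B(z,2uh)$ in the cone. So each cone contributes at most $\lambda/q$, and (14) is proven. □

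The last lemma provides the counterexamples. Let $1=n_1<n_2<\dots$ be integers with $n_{l+1}\ge2n_l$, and let $x_1,x_2,\dots$ be distinct points of $\mathbb R^d$. Let $Y\sim F$, and let $U$ be uniform on $(0,1)$ and independent of $Y$. Set

$$L=\max\{l:n_l\le\max(Y^2,1/U)\},\qquad X=x_L,\tag{15}$$

and define $L_i$ by $X_i=x_{L_i}$. Then

$$1/n_l\le\mathbf P\{L\ge l\}\le(1+\sigma^2)/n_l.\tag{16}$$

**Lemma 5** *For each $l$ let $l^*\in(l,\infty]$ be given, such that*

$$\sum_l\mathbf E\{Y^2I_{\{Y^2\ge n_l,\ L<l^*\}}\}=\infty.\tag{17}$$

*Suppose there is a $\delta>0$ with the following property for all large $l$. Whenever $i$ is the only index in $\{1,\dots,n_l\}$ with $L_i\ge l$, and moreover $Y_i^2\ge n_l$ and $L_i<l^*$, we have*

$$\|m_{n_l}\|_\mu^2\ge\delta Y_i^2/n_l.\tag{18}$$

*Then for every $j$, the supremum of $\mathbf E\|m_\tau\|_\mu^2$ over bounded stopping times $\tau\ge j$ is infinite.*

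*Proof* We may increase $j$ so that $j\ge2+4\sigma^2$ and (18) applies whenever $n_l\ge2j$. For such $l$ and for $n_l/2<i\le n_l$, let $G_{l,i}$ be the event on which

- $Y_i^2\ge n_l$ and $L_i<l^*$;
- $L_k<l$ for all $k\le n_l$ with $k\ne i$;
- $Y_k^2<k$ for all $j\le k\le n_l$ with $k\ne i$.

On $G_{l,i}$, the index $i$ is the first $k\ge j$ with $Y_k^2\ge k$, and $i$ determines $l$. So these events are disjoint. Each of them depends only on the first $n_l$ observations.

By (16) and Markov's inequality, an index $k\ne i$ violates its requirements with probability $p_k\le1/2$. Also $\sum_kp_k\le1+2\sigma^2$. The last two requirements therefore hold with probability at least $e^{-2-4\sigma^2}$, independently of the $i$-th observation.

Fix a large $T$. Put $\tau=n_l$ on $\bigcup_iG_{l,i}$ for $l\le T$, and $\tau=n_T$ elsewhere. This is a bounded stopping time with $\tau\ge j$, and by (18)

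$$\mathbf E\|m_\tau\|_\mu^2\ge\frac\delta2\,e^{-2-4\sigma^2}\sum_{l\le T,\ n_l\ge2j}\mathbf E\{Y^2I_{\{Y^2\ge n_l,\ L<l^*\}}\}.$$

By (17), the right-hand side tends to infinity with $T$. □

*Proof of Theorem 2* (a) The two inequalities follow from Theorem 1 and Lemmas 2–4.

Boxed and Gaussian kernels are regular in the sense of Györfi et al. (2002, Definition 23.1). For regular kernels, the conditions $h_n\to0$ and $nh_n^d\to\infty$ imply strong consistency for every distribution with bounded $Y$ (Devroye and Krzyżak 1989; Györfi et al. 2002, Theorem 23.5). Let $M_b$ and $\sigma_b$ be the quantities $M$ and $\sigma$ for the response $YI_{\{|Y|>b\}}$. Splitting $Y$ at the level $b$ gives

$$\limsup_n\|m_n-m\|_\mu\le M_b+\sigma_b\quad a.s.$$

By (4), the right-hand side tends to zero in probability as $b\to\infty$. This proves strong universal consistency.

(b) Statement (i) implies (ii) by the last assertion of Theorem 1 and Lemmas 3 and 4. Statement (ii) implies (iii) by part (a) and dominated convergence, since $\|m_{\tau_j}-m\|_\mu\le\sup_{n\ge j}\|m_n-m\|_\mu$.

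Now assume that (i) fails. We verify the assumptions of Lemma 5 for a distribution of the form (15), which shows that (iii) fails. Let $\mathbf e$ be a unit vector.

*Boxed kernel.* Put $b=\max\{\beta,1+r_2/r_1\}$ and

$$n_{l+1}=\min\{n>n_l:h_n<h_{n_l}/b\},\qquad x_l=r_1h_{n_l}\mathbf e,\qquad l^*=\infty.$$

By (3), $n_{l+1}>2n_l$ and $h_{n_{l+1}}\ge h_{n_l}/(b\beta)$. Hence $\min_{n\le t}h_n\ge h_1(b\beta)^{-l}$ for $t<n_{l+1}$. As the bandwidths are bounded, $\ell(t)$ is at most a constant multiple of $1+\#\{l:n_l\le t\}$. Thus (17) holds.

The points $x_k$ with $k\ge l$ are within distance $r_1h_{n_l}$ of one another. Their distance from every $x_k$ with $k<l$ exceeds $r_2h_{n_l}$. In the situation of Lemma 5 we therefore have $m_{n_l}=Y_i$ on $\{x_k:k\ge l\}$. By (16), inequality (18) holds with $\delta=1$.

*Gaussian kernel.* Put $n_l=2^{l-1}$, so that $\sum_l\mathbf E\{Y^2I_{\{Y^2\ge n_l\}}\}=\infty$. By monotone convergence we can choose $1=l_1<l_2<\dots$ with

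$$\sum_{l_s\le l<l_{s+1}}\mathbf E\{Y^2I_{\{Y^2\ge n_l,\ L<l_{s+1}\}}\}\ge1\qquad(s=1,2,\dots).$$

For $l_s\le l<l_{s+1}$ put $l^*=l_{s+1}$. Then (17) holds. For the same $l$ set

$$d_l=R_s4^{\,l^*-l},\qquad x_l=(b_s+d_l)\,\mathbf e.$$

Here $R_s$ is so large that $n_{l_{s+1}}\exp(-8R_s^2/\sup_nh_n^2)\le1/3$. The number $b_s$ is so large that all points $x_k$ with $k<l_s$ are at distance at least $3d_{l_s}$ from the new points.

In the situation of Lemma 5, $\|X_i-x_l\|\le d_l$. All other observations $k\le n_l$ satisfy $\|X_k-x_l\|\ge3d_l$ and $Y_k^2<n_l\le Y_i^2$. Hence $W_{n_l,i}(x_l)\ge3/4$ and $|m_{n_l}(x_l)|\ge|Y_i|/2$. For $n_l\ge2\sigma^2$ we also have

$$\mu(\{x_l\})\ge\mathbf P\{Y^2<n_l\}\,\mathbf P\{n_l\le1/U<2n_l\}\ge\frac1{4n_l}.$$

So (18) holds with $\delta=1/16$. □

*Remark 3* Domination can be restored by letting the modification of Spiegelman and Sacks (1980) grow with $n$. Replace the denominator in (2) by its maximum with $b_n$, where $1\le b_1\le b_2\le\dots$. This decreases the weights, so (M1) remains true. In block $N$ we now have $W_{n,i}^2\le CW_{n,i}/b_N$, so by (12) we may take $\Gamma_N=C/b_N$ in (13). If $\sum_n1/(nb_n)<\infty$, then $\Psi$ is bounded, and the modified estimate is dominated for every square integrable $Y$.

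### 3.3 Proof of Theorem 3

Let $N\ge4$, and let $\mathcal C(x)$ consist of the cells $A_n(x)$ with $n$ in block $N$. Take $n,i,J$ as in Lemma 2, and write $A=A_n(X_i)$. The weight $W_{n,i}$ vanishes outside $A$. On $A$ it is the reciprocal of the number of the points $X_1,\dots,X_n$ in $A$, and this number is at least $1+\nu_J(A)$. By (10) and $n<2N$,

$$\int W_{n,i}\,d\mu\le\frac{2D_J(X_i)}N,\qquad\|W_{n,i}\|_\mu^2\le\frac{16\,D_J(X_i)^2}N\,g(n\mu(A)).$$

The first bound gives (M2), so Theorem 1 applies. Put $u_N(z)=\max_{N\le n<2N}g(n\mu(A_n(z)))$. The second bound and (13) give

$$\Psi(z,t)\le C+C\sum_{N\le t}u_N(z).$$

Conversely, for $n\ge i$, Jensen's inequality yields

$$\mathbf E\{\|W_{n,i}\|_\mu^2\,|\,X_i=z\}\ge\frac{\mu(A_n(z))}{(1+(n-1)\mu(A_n(z)))^2}\ge\frac{g(n\mu(A_n(z)))}n.$$

Hence $\mathbf E\{V_i|X_i=z\}\ge u_N(z)/(2N)$ for $N/2\le i<N$, and

$$\Psi(z,t)\ge\frac14\sum_{2\le N\le t}u_N(z).$$

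So $\mathbf E\{Y^2\Psi(X,Y^2)\}<\infty$ is equivalent to (6). □

### 3.4 Proof of Theorem 4

Let $\mathcal C$ be the family of balls, let $N\ge4$ and $q=N/2$, and take $n,i,J$ as in Lemma 2. Let $k_-$ and $k_+$ be the smallest and the largest value of $k_n$ in block $N$. Write $B_{x,z}=B(x,\|x-z\|)$.

Almost surely there are no distance ties for $\mu$-almost all $x$. For such $x$, $W_{n,i}(x)>0$ implies $1+\nu_J(B_{x,X_i})\le k_+$. By (10) it then implies $q\mu(B_{x,X_i})\le k_+D_J(x)$. Therefore $W_{n,i}(x)\le D_J(x)^2\kappa_N(x,X_i)$ with

$$\kappa_N(x,z)=\frac1{k_-}\min\Big\{1,\Big(\frac{k_+}{q\mu(B_{x,z})}\Big)^2\Big\}.$$

By (9),

$$\int\kappa_N(x,z)\,\mu(dx)\le\frac1{k_-}\int_0^1\frac{\gamma_dk_+}{q\sqrt s}\,ds\le\frac CN.$$

So (M1) holds and Theorem 1 applies. Since $W_{n,i}^2=W_{n,i}/k_n$, inequalities (12) and (13) give

$$\Psi(z,t)\le C+C\sum_{N\le t}\frac1{k_N}\le C+C\sum_{n\le t}\frac1{nk_n}.$$

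This proves sufficiency.

For necessity, take $Y$ independent of $X$. By symmetry,

$$\mathbf EV_i\ge\mathbf E\|W_{i,i}\|_\mu^2=\frac1i\,\mathbf E\sum_{j=1}^i\|W_{i,j}\|_\mu^2=\frac1{ik_i}.$$

Hence $\mathbf E\{Y^2\Psi(X,Y^2)\}\ge\mathbf E\{Y^2\sum_{i<Y^2}1/(ik_i)\}$, and Theorem 1 shows that the condition is necessary.

The last assertion follows because, for a nondecreasing function $\psi\ge0$, the integral $\int y^2\psi(y^2)\,F(dy)$ is finite for all $F$ with finite second moment exactly when $\psi$ is bounded. □
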